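# A Sharp Second-Order Error Bound for Region-Dividing Approximations to Robust KYP Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study robust semidefinite programs in which the functional variable is the Lyapunov matrix of a Kalman–Yakubovich–Popov (KYP) inequality. The parameter box is divided into boxes of radius at most $h$, and the Lyapunov matrix is a polynomial of degree $k$ on each. The known error bound is $O(h)$. We assume strict feasibility, a bounded optimal solution, and no uncontrollable mode on the imaginary axis. We show that the sum-of-squares approximation of Jennawasin and Oishi then has error $O(h^2)$, already for $k=1$. If products of the box constraints are admitted as multipliers, the error is $O((h/k)^2)$, uniformly in $k$. No continuity of the optimal solution is needed. The assumptions hold in robust $H_\infty$ analysis of stable systems whose feedthrough is below the worst-case gain. Within this class, a two-parameter system shows that both exponents are optimal, whereas with one parameter the order is $k+1$.

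## 1. INTRODUCTION

Robust analysis of a linear system with uncertain parameters often leads to a matrix inequality whose unknown is a function of the parameters. One replaces this function by a polynomial or piecewise polynomial and certifies the inequality with sums of squares (SOS) [1]–[4]. Piecewise polynomial schemes are also available in recent software [5].

This paper concerns the problem

$$
\begin{aligned}
&\text{minimize } && c^Tx\\
&\text{subject to } && F(x,P(\theta),\theta):=\Pi(x,\theta)-L_\theta(P(\theta))\succeq0,\quad\forall\theta\in\Theta,
\end{aligned}\tag{1}
$$

where

$$
L_\theta(P)=\operatorname{He}\big(E^TPN(\theta)\big),\qquad E=[I\ \ 0],\qquad N=[A\ \ B],\qquad \operatorname{He}M=M+M^T .
$$

Here $\Theta\subset\mathbb R^p$ is a box. The data $A(\theta)\in\mathbb R^{n\times n}$, $B(\theta)\in\mathbb R^{n\times m}$ and $\Pi=\Pi^T$ are polynomial in $\theta$, and $\Pi$ is affine in $x$. The unknowns are a vector $x$ and a function $P$ with values in the symmetric $n\times n$ matrices. We write $v_{\rm opt}$ for the optimal value.

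Bliman [3] proved that polynomial solutions are asymptotically exact. Oishi [2] and Jennawasin and Oishi [1] divided $\Theta$ and bounded the error by a constant times the maximum radius $h$ of the division. The bound in [1] only requires the pieces to contain the constants, so it assigns no value to a higher degree. Yet the numerical example there, an instance of (1), uses affine pieces and compares dividing with raising the degree. We ask what the degree actually gains. Does degree $k$ give order $k+1$, as for finite elements?

For a general robust semidefinite program (SDP), the order does not improve. Minimize $x$ subject to $|\phi(\theta)|\le1$ and $x+\theta\phi(\theta)\ge|\theta|$. By scaling, the error on $[-h,h]$ is a positive multiple of $h$ at every fixed degree. The obstacle is that the optimal function is not smooth. In (1), too, the stabilizing Riccati solution can have square-root singularities at the worst-case parameter.

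We show that the KYP structure overcomes this obstacle up to order two, and in general no further.

- Under Assumption 1 below, the SDP of [1] has error $O(h^2)$ with affine pieces. With product multipliers the error is $O((h/k)^2)$ (Theorem 3).
- For a three-state, two-parameter $H_\infty$ problem, the rate $(h/k)^2$ is attained, and no division or degree is exact (Theorem 8).
- For one-parameter $H_\infty$ problems satisfying Assumption 2, there is a smooth optimal $P$, and the order is $k+1$ (Theorem 9).

The main new step is to interpolate pointwise solutions and then subtract a term quadratic in their differences. The correction creates exactly the slack needed to absorb the first-order error.

Several results are related. Second-order remainders for matrix inequalities on a mesh are familiar when the interpolated functions are smooth; see, e.g., [6]. For a fixed polynomial on a box, positive kernels give the rate $r^{-2}$ in the SOS degree $r$ [7], and the optimal rate $r^{-4}$ was recently announced [8]. Those results involve no functional variable. We also use positive kernels. Our lower bound combines a form of Choi and Lam [9] with a polynomial derivative inequality, in the manner of Stengle [10]. Theorem 9 is a Riccati counterpart of Marshall's theorem on polynomials nonnegative on a strip [11]. Ran and Rodman [12] proved analytic dependence of extremal Riccati solutions when the number of imaginary Hamiltonian eigenvalues is constant. We do not assume this, and our solution need not be extremal.

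Section 2 collects facts on SOS matrices. Section 3 states and proves the error bound. Section 4 treats robust $H_\infty$ analysis, and Section 5 concludes.

## 2. SUM-OF-SQUARES MATRICES ON A BOX

Norms are Euclidean or spectral. For a vector $r\in\mathbb Z_+^p$, "degree at most $r$" means degree at most $r_i$ in each $\theta_i$. Consider a box $\mathcal B=\prod_i[\underline\theta_i,\overline\theta_i]$, and put $g_i=(\theta_i-\underline\theta_i)(\overline\theta_i-\theta_i)$.

**Definition 1.** Let $\Sigma_r$ be the cone of matrices $T(\theta)^TT(\theta)$ with $T$ polynomial of degree at most $r$. Set

$$
\mathcal Q_r=\Sigma_{r+\mathbf 1}+\sum_i g_i\Sigma_r,\qquad 
\mathcal T_r=\sum_{\mathcal I\subseteq\{1,\dots,p\}}\Big(\prod_{i\in\mathcal I}g_i\Big)\Sigma_r .
$$

Members of these cones are positive semidefinite on $\mathcal B$, and membership is an SDP constraint [4].

**Proposition 1** (matrix Markov–Lukács theorem [13]). Let $p=1$. A symmetric polynomial matrix of degree at most $2r$ that is positive semidefinite on $\mathcal B$ belongs to $\Sigma_r+g_1\Sigma_{r-1}$.

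The next lemma certifies small remainders.

**Lemma 2.** Let $d\ge\mathbf 1$. Let $R$ be a symmetric polynomial matrix of degree at most $2d$ with $\|R\|\le\rho$ on $\mathcal B$. Then

$$
\kappa\rho I+R\in\mathcal Q_d,\qquad 3^p\rho I+R\in\mathcal T_{2d},
$$

where $\kappa$ depends only on $d$ and the size of $R$.

*Proof.* Rescale so that $\mathcal B=[-1,1]^p$. Let $u$ list the monomials of degree at most $d$. Write $R=(u\otimes I)^TZ(u\otimes I)$ with $Z$ symmetric and linear in $R$. Then $\|Z\|\le\kappa'\rho$, so $R+\kappa'\rho|u|^2I\in\Sigma_d$. For each entry $\theta^\alpha$ of $u$,

$$
1-\theta^{2\alpha}=\sum_i g_i\sum_{j<\alpha_i}\big(\theta_1^{\alpha_1}\cdots\theta_{i-1}^{\alpha_{i-1}}\theta_i^{\,j}\big)^2 .
$$

Adding these identities, multiplied by $\kappa'\rho I$, gives the first claim.

For the second claim, use the Fejér kernel

$$
K_j(t,s)=1+2\sum_{l=1}^{j-1}(1-l/j)T_l(t)T_l(s),
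$$

where $T_l$ are the Chebyshev polynomials. It is nonnegative on $[-1,1]^2$ and has integral one in $s$ for the Chebyshev probability measure. The kernel $2K_{2j}-K_j$ reproduces polynomials of degree at most $j$.

Expand $\prod_i(2K_{4d_i}-K_{2d_i})(\theta_i,s_i)=K^+-K^-$, collecting terms by sign. Proposition 1 gives $K^\pm(\cdot,s)\in\mathcal T_{2d}$. For the product Chebyshev measure $\nu$, we have $\int(K^++K^-)\,d\nu=3^p$. Hence

$$
3^p\rho I+R(\theta)=\int\Big[K^+(\theta,s)\big(\rho I+R(s)\big)+K^-(\theta,s)\big(\rho I-R(s)\big)\Big]d\nu(s).
$$

Gaussian quadrature turns this into a finite positive combination of elements of $\mathcal T_{2d}$. □

## 3. THE ERROR OF THE REGION-DIVIDING APPROACH

### 3.1 The approximate problems

A division $\Delta$ is a finite family of boxes, called subregions, that have disjoint nonempty interiors and union $\Theta$. Its maximum radius $\operatorname{rad}\Delta$ is half the longest side of any subregion.

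Fix $k\ge1$. On each subregion, let $P$ be a polynomial of total degree at most $k$, with no continuity required between subregions. Then $F(x,P(\theta),\theta)$ has degree at most $d$, where

$$
d_i=\max\{\deg_{\theta_i}\Pi,\ k+\deg_{\theta_i}N\}.
$$

We minimize $c^Tx$ under one of three constraints, imposed on every subregion.

| Constraint | Optimal value |
|---|---|
| $F\succeq0$ pointwise | $v_k^0(\Delta)$ |
| $F\in\mathcal T_{2d}$ | $\hat v_k(\Delta)$ |
| $F\in\mathcal Q_d$ | $v_k(\Delta)$ |

The last problem is the SDP of [1], with the monomial bases prescribed in Theorem 2 there. Clearly

$$
v_{\rm opt}\le v_k^0(\Delta)\le\hat v_k(\Delta)\le v_k(\Delta)\le v_1(\Delta).\tag{2}
$$

### 3.2 A second-order bound on the approximation error

**Assumption 1.**

(a) $\operatorname{rank}[\,\mathrm i\omega I-A(\theta)\ \ B(\theta)\,]=n$ for all $\omega\in\mathbb R$ and $\theta\in\Theta$.

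(b) There are $x^\circ$, $\epsilon_0>0$ and a bounded function $P^\circ$ with $F(x^\circ,P^\circ(\theta),\theta)\succeq\epsilon_0I$ on $\Theta$.

(c) The value $v_{\rm opt}$ is attained by some $(x^*,P^*)$ with $P^*$ bounded.

Conditions (b) and (c) correspond to the strict feasibility and boundedness assumptions of [1]. Neither function has to be continuous. Condition (a) holds whenever $A(\theta)$ is Hurwitz.

**Theorem 3.** Under Assumption 1, there are $C_0,C_1>0$, independent of $\Delta$ and $k\ge1$, such that

(i) $v_k(\Delta)-v_{\rm opt}\le C_0(\operatorname{rad}\Delta)^2$ whenever $\operatorname{rad}\Delta\le C_1$;

(ii) $\hat v_k(\Delta)-v_{\rm opt}\le C_0(\operatorname{rad}\Delta/k)^2$ whenever $\operatorname{rad}\Delta/k\le C_1$.

By (i), accuracy $\epsilon$ is reached with $O(\epsilon^{-p/2})$ subregions of a uniform division, where the bound of [1] calls for $O(\epsilon^{-p})$. By (ii), degree $O(\epsilon^{-1/2})$ suffices without any division. For a uniform division of radius $h$, the number of coefficients of $P$ is of order $(k/h)^p$. Thus dividing and raising the degree give the same guarantee for a given number of coefficients, up to constants.

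### 3.3 Proof of the main theorem

We first construct the corrected interpolant, and then choose its weights.

Fix $a\in\Theta$. By Assumption 1(a) and pole placement, some $A(a)+B(a)K$ has no imaginary eigenvalue. Splitting it into stable and antistable parts and solving two Lyapunov equations gives a symmetric $X$ with $\operatorname{He}((A(a)+B(a)K)X)\preceq-2I$. Put $U=\begin{bmatrix}I\\K\end{bmatrix}X$. Then $\operatorname{He}(NU)\preceq-I$ near $a$. A finite cover of $\Theta$ therefore yields a bounded family $U_a$ with

$$
X_a:=EU_a\ \text{ symmetric},\qquad \operatorname{He}(N(a)U_a)\preceq-I\qquad(a\in\Theta).\tag{3}
$$

In the next lemma $x$ is fixed and omitted from the notation.

**Lemma 4.** For each $\beta>0$ there are $\eta,C_2>0$, depending only on $\beta$, $N$ and $\Theta$, with the following property. Suppose that:

- $\Pi$ and its partial derivatives up to order two have norm at most $\beta$ on $\Theta$;
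- for $a$ in a finite subset of $\Theta$, symmetric matrices $P_a$ satisfy $\|P_a\|\le\beta$ and $F_a:=F(P_a,a)\succeq0$;
- polynomials $\lambda_a,\mu_a$ satisfy, on a box $\mathcal B\subseteq\Theta$,

$$
\sum_a\lambda_a=\sum_a\mu_a=1,\qquad\sum_a\lambda_a(\theta)\,a=\theta,\qquad0\le\mu_a\le2\lambda_a.\tag{4}
$$

Define

$$
Q_{ab}=P_a-\eta(P_a-P_b)X_a(P_a-P_b),\qquad P(\theta)=\sum_{a,b}\lambda_a(\theta)\mu_b(\theta)Q_{ab}.
$$

Then

$$
F(P(\theta),\theta)=\sum_{a,b}\lambda_a\mu_bS_{ab}+\frac13\sum_a(2\lambda_a-\mu_a)F_a+R,\tag{5}
$$

where $S_{ab}\in\Sigma_{\deg N}$ and $\|R(\theta)\|\le C_2\sum_a\lambda_a(\theta)|\theta-a|^2$ on $\mathcal B$. In each variable, the degree of $R$ is at most $\max_{a,b}\deg(\lambda_a\mu_b)+\max\{\deg\Pi,2\deg N\}$.

*Proof.* Fix $a,b$, and write $\Gamma=P_a-P_b$.

*Step 1: the correction creates slack.* Since $EU_a=X_a$, expansion gives the identity

$$
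L_a(\Gamma X_a\Gamma)=\operatorname{He}\big(L_a(\Gamma)U_a\Gamma E\big)-E^T\Gamma\operatorname{He}\big(N(a)U_a\big)\Gamma E .
$$

Use (3) and the inequality $2y^Tz\ge-\frac12|y|^2-2|z|^2$. For every vector $\zeta$,

$$
\zeta^TL_a(\Gamma X_a\Gamma)\zeta\ge\tfrac12|\Gamma E\zeta|^2-2|U_a^TL_a(\Gamma)\zeta|^2 .
$$

Next,

$$
L_a(\Gamma)=F_b-F_a+\big[F(P_b,a)-F(P_b,b)\big],
$$

and the bracket has norm $O(|a-b|)$. Since $F_a\succeq0$, we have $|F_a\zeta|^2\le\|F_a\|\,\zeta^TF_a\zeta$, and likewise for $F_b$. Hence there is $M>0$, depending only on $\beta,N,\Theta$, with

$$
L_a(\Gamma X_a\Gamma)\succeq\tfrac12E^T\Gamma^2E-M\big(F_a+F_b+|a-b|^2I\big).
$$

Take $\eta=1/(3M)$. As $F(Q_{ab},a)=F_a+\eta L_a(\Gamma X_a\Gamma)$, we obtain

$$
F(Q_{ab},a)=S^0_{ab}+\tfrac23F_a-\tfrac13F_b+\tfrac\eta2E^T\Gamma^2E-\tfrac13|a-b|^2I\tag{6}
$$

with a constant matrix $S^0_{ab}\succeq0$.

*Step 2: the slack absorbs the parameter variation.* Put

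$$
Z_{ab}(\theta)=(I-\eta X_a\Gamma)\big(N(\theta)-N(a)\big),
$$

so that $\|Z_{ab}\|=O(|\theta-a|)$. Because $Q_{ab}-P_b=\Gamma(I-\eta X_a\Gamma)$,

$$
F(Q_{ab},\theta)=F(Q_{ab},a)+\big[F(P_b,\theta)-F(P_b,a)\big]-\operatorname{He}(E^T\Gamma Z_{ab}).
$$

Insert (6) and complete the square by setting

$$
S_{ab}=S^0_{ab}+\tfrac\eta2\big(\Gamma E-\tfrac2\eta Z_{ab}\big)^T\big(\Gamma E-\tfrac2\eta Z_{ab}\big).
$$

Multiplying by $\lambda_a\mu_b$ and summing gives (5) with

$$
R=\sum_{a,b}\lambda_a\mu_b\Big[F(P_b,\theta)-F(P_b,a)-\tfrac13|a-b|^2I-\tfrac2\eta Z_{ab}^TZ_{ab}\Big].
$$

The degree bound can be read from this formula.

*Step 3: the remainder is of second order.* Put $\sigma=\sum_a\lambda_a|\theta-a|^2$. For fixed $b$, expand $F(P_b,a)$ around $a=\theta$. The linear terms cancel in the sum over $a$ by (4), leaving $O(\sigma)$. Also by (4),

$$
\sum_{a,b}\lambda_a\mu_b|a-b|^2\le2\sigma+2\sum_b\mu_b|\theta-b|^2\le6\sigma .
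$$

The terms containing $Z_{ab}$ sum to $O(\sigma)$ as well. □

For high degrees we need the following consequence of Gavrea's positive operators with DeVore–Gopengauz estimates [14], [15].

**Proposition 5.** There is an absolute constant $c_1$ such that, for every $\ell\ge1$, some positive linear operator $\mathcal G_\ell$ maps $C[0,1]$ to polynomials of degree at most $\ell$, fixes affine functions, and satisfies $|\mathcal G_\ell(t^2)-t^2|\le c_1/\ell^2$ on $[0,1]$.

Apply $\mathcal G_\ell$ to the piecewise linear hat functions with nodes $j/\ell$, $0\le j\le\ell$. Linear interpolation at these nodes fixes affine functions and overestimates $t^2$ by at most $1/(4\ell^2)$. We obtain polynomials $\psi_j\ge0$ on $[0,1]$, of degree at most $\ell$, with

$$
\sum_j\psi_j=1,\qquad\sum_j\frac j\ell\,\psi_j=t,\qquad\sum_j\Big(t-\frac j\ell\Big)^2\psi_j\le\frac{c_1+1/4}{\ell^2}.\tag{7}
$$

*Proof of Theorem 3.* Let $h=\operatorname{rad}\Delta$. For $s\in[0,1]$ put

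$$
x_s=(1-s)x^*+sx^\circ,\qquad P_a=(1-s)P^*(a)+sP^\circ(a).
$$

Lemma 4 applies to $\Pi(x_s,\cdot)-s\epsilon_0I$, with $\beta$ independent of $s$. On each subregion, it expresses $F(x_s,P(\theta),\theta)$ as the two sums in (5) plus $s\epsilon_0I+R$. The objective exceeds $v_{\rm opt}$ by $s\,c^T(x^\circ-x^*)$. It remains to choose the weights and $s$.

(i) By (2), we may take $k=1$. Suppose that $8ph$ is at most the shortest side of $\Theta$.

Choose a corner $a^0$ of the subregion and inward signs $\sigma_i=\pm1$ such that all points $a^i=a^0+4ph\,\sigma_ie_i$ lie in $\Theta$. This is possible because, in each coordinate, one of the two choices leaves at least half the side of $\Theta$ available. Set

$$
\lambda_{a^i}=\frac{\sigma_i(\theta_i-a^0_i)}{4ph}\quad(i\ge1),\qquad\lambda_{a^0}=1-\sum_{i\ge1}\lambda_{a^i},
$$

and let $\mu_{a^0}=1$ and $\mu_{a^i}=0$ for $i\ge1$. On the subregion, $0\le\lambda_{a^i}\le1/(2p)$ for $i\ge1$, so $\lambda_{a^0}\ge1/2$. Thus (4) holds, $P$ is affine, and $\|R\|\le C_2(6ph)^2$.

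An affine function nonnegative on a box is a sum of univariate affine functions nonnegative there. By Proposition 1 it lies in $\Sigma_{\mathbf 1}+\sum_ig_i\Sigma_0$. Hence both sums in (5) lie in $\mathcal Q_d$.

The degree of $R$ is at most $2d$. By Lemma 2, $s\epsilon_0I+R\in\mathcal Q_d$ for $s=\kappa C_2(6ph)^2/\epsilon_0$. This $s$ is at most one for small $h$, which proves (i).

(ii) For $k<2p$, the claim follows from (i) and (2) after adjusting the constants. Otherwise let $\ell=\lfloor k/(2p)\rfloor\ge k/(4p)$. Let $\lambda_a=\mu_a$ be the tensor products of the weights (7), rescaled to the subregion.

Then (4) holds and $P$ has total degree at most $2p\ell\le k$. Moreover, $\|R\|\le C_3(h/k)^2$ with $C_3$ independent of $\Delta$ and $k$.

Each of $\lambda_a$ and $\lambda_a\lambda_b$ is a product of nonnegative univariate polynomials of degree at most $2\ell$. By Proposition 1, both sums in (5) lie in $\mathcal T_{2d}$. Again $R$ has degree at most $2d$, so Lemma 2 applies with $s=3^pC_3(h/k)^2/\epsilon_0$. This is at most one for small $h/k$. □

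**Remark.** Suppose that (1) also requires $P\succeq0$, and that $P^*$ and $P^\circ$ satisfy this. We have

$$
\Gamma X_a\Gamma\preceq2\beta\|X_a\|(P_a+P_b).
$$

Enlarging $M$ therefore ensures $Q_{ab}\succeq\frac23P_a-\frac13P_b$. Then $P$ itself has a representation of the form (5) with $R=0$. Theorem 3 thus remains valid when this extra constraint is certified in the same cones.

## 4. ROBUST $H_\infty$ ANALYSIS

### 4.1 The setting

Let $G_\theta(s)=D(\theta)+C(\theta)(sI-A(\theta))^{-1}B(\theta)$ have polynomial data, and put $\gamma_*=\max_{\theta\in\Theta}\|G_\theta\|_\infty$. We minimize the scalar $x$ in (1) with

$$
\Pi(x,\theta)=\begin{bmatrix}0&0\\0&xI\end{bmatrix}-[C\ \ D]^T[C\ \ D].
$$

This is the problem of the numerical example in [1], written for the squared gain.

**Assumption 2.** $A(\theta)$ is Hurwitz and $\|D(\theta)\|<\gamma_*$ for all $\theta\in\Theta$.

No controllability or observability is assumed. For $x>\|D\|^2$, set

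$$
\Omega=xI-D^TD,\qquad\tilde A=A+B\Omega^{-1}D^TC,\qquad\tilde B=B\Omega^{-1}B^T,\qquad\tilde C=C^T(I+D\Omega^{-1}D^T)C,
$$

$$
H=\begin{bmatrix}\tilde A&\tilde B\\-\tilde C&-\tilde A^T\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
$$

A subspace of $\mathbb C^{2n}$ is *neutral* if $z^*Jz'=0$ for all its vectors $z,z'$. The graph of $P$ is neutral and $H$-invariant exactly when $P$ is a Hermitian solution of

$$
\tilde A^TP+P\tilde A+P\tilde BP+\tilde C=0.\tag{8}
$$

Taking a Schur complement and then real parts, (8) implies $F(x,\operatorname{Re}P,\theta)\succeq0$.

Call an $n$-dimensional neutral $H$-invariant subspace *admissible* if the eigenvalues of $H$ on it have nonpositive real part. The next lemma is a standard argument, included for completeness.

**Lemma 6.** Let $A(\theta)$ be Hurwitz and $x>\|D(\theta)\|^2$. Every admissible subspace is a graph. One exists if $x\ge\|G_\theta\|_\infty^2$.

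*Proof.* Suppose that $(0,y)$ belongs to the subspace. So does $H(0,y)=(\tilde By,-\tilde A^Ty)$, and neutrality gives $y^*\tilde By=0$. Thus $B^Ty=0$ and $H(0,y)=(0,-A^Ty)$. Such vectors therefore form an invariant subspace on which $H$ has eigenvalues with positive real part. This subspace must be zero.

For $x>\|G_\theta\|^2_\infty$, the stabilizing solution of (8) gives an admissible subspace [16]. In the case of equality, take a limit in the compact Grassmannian. □

**Proposition 7.** Assumption 2 implies Assumption 1, with $v_{\rm opt}=\gamma_*^2$.

*Proof.* Part (a) is clear. For (b), take the smooth solution of $A^TP^\circ+P^\circ A=-C^TC-I$ and a large $x^\circ$.

Feasibility implies $x\ge\gamma_*^2$, as one sees by evaluating $F$ on the vectors $((\mathrm i\omega I-A)^{-1}Bw,w)$. At $x=\gamma_*^2$, the pairs consisting of a parameter and an admissible subspace form a compact set. By Lemma 6, this set projects onto $\Theta$ and all its subspaces are graphs. The corresponding solutions of (8) are therefore uniformly bounded, which gives (c). □

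### 4.2 An example with two parameters

Let $\Theta=[-1,1]^2$ and

$$
W=\frac12\begin{bmatrix}0&0&\theta_1\\0&0&\theta_2\\-\theta_1&-\theta_2&0\end{bmatrix},\qquad 
V=\begin{bmatrix}\theta_1&-\theta_2&0\\0&\theta_1&0\\0&0&\theta_2\end{bmatrix}.
$$

Take $A=W-(1+|\theta|^2)I$, $B=I$ and $D=0$. Let $C$ be obtained by stacking $W$, $I$, $|\theta|^2I$ and the five rows

$$
(\theta_1,\theta_2,0),\quad(\sqrt2\theta_2,0,0),\quad(0,\theta_1,0),\quad(0,0,\sqrt2\theta_1),\quad(0,0,\theta_2).
$$

These rows have Gram matrix $2|\theta|^2I-V^TV$. Consequently

$$
C^TC=A^TA-V^TV,\qquad\|V(\theta)\|\le\sqrt2\,|\theta|.\tag{9}
$$

**Theorem 8.** This system satisfies Assumption 2, and $v_{\rm opt}=1$. There is $c_0>0$ such that, for every $k\ge1$,

(i) $v_k^0(\Delta)-v_{\rm opt}\ge c_0(h/k)^2$ whenever some subregion contains $[-h,h]^2$;

(ii) $v_k^0(\Delta)>v_{\rm opt}$ for every division $\Delta$.

For a uniform division into an odd number of squares per side, (i) holds with $h=\operatorname{rad}\Delta$. By (2), it matches Theorem 3. Since it concerns $v_k^0$, no better positivity certificate can remove this error. Adding dummy parameters extends the example to every $p\ge2$.

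*Proof. The worst-case gain.* The matrix $A$ is Hurwitz because $W$ is skew-symmetric. By (9), $\|G_\theta(\mathrm i\omega)\|\le1$ is equivalent to

$$
\Phi:=\omega^2I+2\mathrm i\omega W+V^TV\succeq0 .
$$

After congruence by $\operatorname{diag}(1,1,\mathrm i)$, this is the matrix of a Choi–Lam biquadratic form [9] with one square added. Direct computation gives

$$
\det\Phi=\omega^6+\theta_1^2\omega^4+\theta_2^4\omega^2+\theta_2^2(\omega^2-\theta_1^2)^2 .
$$

This is positive for $\omega\ne0$, and $\Phi\succ0$ for large $|\omega|$. Hence $\Phi\succeq0$ everywhere. As $\Phi=0$ at $(\omega,\theta)=0$, we have $\gamma_*=1$.

*A necessary condition.* Let $x=1+\epsilon$ with $0\le\epsilon\le1$ be feasible. Then

$$
A^TP+PA+C^TC+P^2/x\preceq0 .
$$

Since $\|A\|\le4$, this gives $\|P\|\le16$. Put $Y=P+A$. By (9), $Y^TY\preceq V^TV+\epsilon P^2$. Hence, for all $y\in\mathbb R^3$,

$$
Y-Y^T=2W,\qquad|Y(\theta)y|\le|V(\theta)y|+16\sqrt\epsilon\,|y|.\tag{10}
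$$

*A linear obstruction.* We claim that no linear $Y(u)=u_1Y_1+u_2Y_2$ with $Y-Y^T=2W$ satisfies $|Y(u)y|\le|V(u)y|$ for all $y$ and all $u$ in a closed quadrant.

Suppose that one does. By homogeneity, the inequality also holds in the opposite quadrant. It gives $Y_1e_3=0$, $Y_2e_1=0$ and $|Y_2e_3|\le1$. The condition on $Y-Y^T$ then gives $(Y_1)_{31}=-1$.

Now take $u=(s,1)$ and $y=(1,s,0)$, with $s$ of the permitted sign. Then $|V(u)y|=s^2$, while

$$
Y(u)y=s(Y_1e_1+Y_2e_2)+s^2Y_1e_2 .
$$

Letting $s\to0$ shows $Y_2e_2=-Y_1e_1$. Thus $(Y_2)_{32}=1$, and $(Y_2)_{23}=(Y_2)_{32}+1=2$. This contradicts $|Y_2e_3|\le1$.

*Part (ii).* Suppose that $v_k^0(\Delta)=1$. The bound $\|P\|\le16$ lets us pass to a limit and obtain a polynomial solution with $\epsilon=0$ on a subregion containing the origin. This subregion contains a small square with a corner at the origin. By (10), $Y(0)=0$, and the linear part of $Y$ contradicts the claim.

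*Part (i).* Let $0<\epsilon\le1$ be feasible, and put $\delta=16\sqrt\epsilon/h$ and $\tau=2k\delta$. It suffices to bound $\tau$ below by an absolute positive constant, so assume $\tau\le1$.

The polynomial $Y$ has total degree at most $2k$. For a unit vector $u$, define the polynomial

$$
f(r)=\frac{Y(hru)-Y(0)}{hr},\qquad|r|\le1 .
$$

By (10),

$$
|f(r)y|\le|V(u)y|+\frac{2\delta}{|r|}|y|\qquad(r\ne0).\tag{11}
$$

Let $M_f=\max_{|r|\le1}\|f(r)\|$. Bernstein's inequality [17] gives $\|f'(r)\|\le4kM_f$ for $|r|\le1/2$. For $|r|\ge1/(8k)$, (9) and (11) give $\|f(r)\|\le\sqrt2+8\tau\le10$. For smaller $|r|$, it follows that $\|f(r)\|\le10+M_f/2$. Therefore $M_f\le20$.

Use (11) at $r=\sqrt\tau/(4k)$, where $\|f(r)-f(0)\|\le20\sqrt\tau$ and $2\delta/r=4\sqrt\tau$. With $Y_j=\partial_jY(0)$, we obtain

$$
|(u_1Y_1+u_2Y_2)y|\le|V(u)y|+24\sqrt\tau\,|y|
$$

for every unit $u$. If $\tau$ could be arbitrarily small, a subsequence of these bounded pairs $(Y_1,Y_2)$ would converge to a pair excluded by the claim. □

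### 4.3 The case of one parameter

The example needs both of its parameters.

**Theorem 9.** Let $p=1$, and let Assumption 2 hold.

(i) The value $\gamma_*^2$ is attained by a $C^\infty$ function $P^*$.

(ii) For each integer $q\ge2$, there are $C_q',C_q''>0$ such that

$$
v_k(\Delta)-v_{\rm opt}\le C_q'(\operatorname{rad}\Delta/k)^q
$$

whenever $k\ge q-1$ and $\operatorname{rad}\Delta/k\le C_q''$. In particular, degree $k$ gives order $k+1$.

(iii) If $\|G_\theta\|_\infty=\gamma_*$ for only finitely many $\theta$, then there is $k$ such that $v_k(\Delta)=v_{\rm opt}$ for every $\Delta$, including the undivided interval.

We use a classical fact [18, Section 7.3]. Suppose that (8) has a Hermitian solution, $\tilde B\succeq0$, and $(\tilde A,\tilde B)$ has no uncontrollable imaginary eigenvalue. Then all Jordan blocks of $H$ at imaginary eigenvalues have even size. The condition on $(\tilde A,\tilde B)$ holds here because $A$ is Hurwitz.

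**Lemma 10.** Let $p=1$ and let $A(\theta)$ be Hurwitz on $\Theta$. Let $x(\theta)$ be real analytic on $\Theta$, with $x(\theta)\ge\|G_\theta\|_\infty^2$ and $x(\theta)>\|D(\theta)\|^2$. Then some $C^\infty$ function $P$ satisfies $F(x(\theta),P(\theta),\theta)\succeq0$ on $\Theta$.

*Proof.* By convexity and a partition of unity, it suffices to find a solution near each $\theta_0\in\Theta$. Put $\theta=\theta_0+t$ at an interior point, and $\theta=\theta_0\pm t^2$ at an endpoint. We construct a solution analytic in $t$. At an endpoint, its even part is then a solution analytic in $\theta$.

Let $\mathcal O$ be the ring of convergent complex power series in $t$, and $\mathbb K$ its fraction field. A bar denotes conjugation of coefficients. The operator $\Lambda=\mathrm iH(t)$ on $\mathbb K^{2n}$ is selfadjoint for the nondegenerate Hermitian form $\mathrm i\bar z^TJz'$.

Take the primary decomposition $\mathbb K^{2n}=\bigoplus_f\mathcal V_f$ over the monic irreducible factors $f$ of the characteristic polynomial of $\Lambda$. The adjoint of $f(\Lambda)$ is $\bar f(\Lambda)$. Hence $\mathcal V_f$ is orthogonal to $\mathcal V_g$ unless $g=\bar f$, and $\dim\mathcal V_f=\dim\mathcal V_{\bar f}$.

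Let $r=\deg f$. By Puiseux's theorem, the roots of $f$ are the values $\varphi(\tau)$ with $\tau^r=t$, for one convergent power series $\varphi$. They all tend to $z_f=\varphi(0)$ as $t\to0$.

*Case $f\ne\bar f$.* From each such pair select one member with $\operatorname{Im}z_f\le0$, and put $\mathcal W_f=\mathcal V_f$. This subspace is invariant and neutral.

*Case $f=\bar f$.* Here $z_f$ is real, and $\bar\varphi(\tau)=\varphi(\xi\tau)$ for some $\xi$ with $\xi^r=1$. Choose $\chi$ with $\chi^2=\xi$. For real $\rho$,

$$
\overline{\varphi(\chi\rho)}=\varphi(\xi\bar\chi\rho)=\varphi(\chi\rho),\qquad(\chi\rho)^r=\pm\rho^r\in\mathbb R .
$$

So $f$ has a real root for some arbitrarily small real $t\ne0$.

For small $t\ne0$, the rational canonical form of $\Lambda$ specializes, and the irreducible factors have simple, distinct roots. The Jordan block sizes at this real root are therefore the exponents $e$ of the elementary divisors $f^e$ of $\Lambda$. By Lemma 6 and the classical fact, every $e$ is even. Put

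$$
\mathcal W_f=\sum_{j\ge1}\Big(\ker f(\Lambda)^j\cap f(\Lambda)^j\mathcal V_f\Big).
$$

In a cyclic summand with elementary divisor $f^{2l}$, this is the image of $f(\Lambda)^l$. Thus $\mathcal W_f$ is invariant and has half the dimension of $\mathcal V_f$. It is neutral because $\ker f(\Lambda)^j$ is orthogonal to the image of $f(\Lambda)^{j'}$ whenever $j\le j'$.

The sum $\mathcal W$ of the selected subspaces is invariant, neutral and $n$-dimensional. Since $\mathcal O$ is a discrete valuation ring, $\mathcal W\cap\mathcal O^{2n}$ is a direct summand of $\mathcal O^{2n}$. It therefore has an analytic basis matrix $Z(t)$ of full column rank at $t=0$.

The eigenvalues of $H(0)$ on the range of $Z(0)$ are among the selected numbers $-\mathrm iz_f$, whose real parts are nonpositive. This range is admissible, so it is a graph by Lemma 6. The range of $Z(t)$ remains a graph for small real $t$, and gives an analytic Hermitian solution of (8). Its real part is the required solution. □

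*Proof of Theorem 9.* Part (i) is Lemma 10 with $x(\theta)=\gamma_*^2$.

For (ii), use the smooth $P^\circ$ from Proposition 7. The function $(1-s)P^*+sP^\circ$ has margin $s\epsilon_0$ at $x=(1-s)\gamma_*^2+sx^\circ$. By Jackson's theorem [17], on each subregion it has a polynomial approximation of degree $k$ with error $O((\operatorname{rad}\Delta/k)^q)$, uniformly in $s\in[0,1]$. Choose $s$ of this order so that the margin absorbs the error. Proposition 1 then supplies the certificate in $\mathcal Q_d$.

For (iii), let $a_1,\dots,a_r$ be the maximizers. The function $\gamma_*^2-\|G_\theta\|_\infty^2$ is continuous and semialgebraic. By the Łojasiewicz inequality, it dominates a positive multiple of $w(\theta)=\prod_j(\theta-a_j)^{2l}$ for some $l$. For small $s>0$, the function

$$
x(\theta)=\frac{\gamma_*^2-sw(\theta)x^\circ}{1-sw(\theta)}
$$

therefore satisfies the hypotheses of Lemma 10, and $sw<1$ on $\Theta$. Let $\tilde P$ be the resulting solution. Then $P=(1-sw)\tilde P+swP^\circ$ is smooth and

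$$
F(\gamma_*^2,P(\theta),\theta)\succeq s\epsilon_0w(\theta)I .
$$

By Hermite interpolation, $P=P_1+wP_2$ with $P_1$ polynomial and $P_2$ continuous. Replacing $P_2$ by a sufficiently close polynomial preserves $F\succeq0$. Proposition 1 again supplies the certificate. □

## 5. CONCLUSION

Under Assumption 1, the region-dividing SOS approach to robust KYP inequalities converges at second order with affine pieces. With product multipliers, its error is $O((h/k)^2)$. For robust $H_\infty$ analysis under Assumption 2, this rate is optimal in the worst case with two or more parameters, while with one parameter the order grows with the degree.

We have proved the factor $k^{-2}$ for the cone $\mathcal T_{2d}$, and not for the smaller cone $\mathcal Q_d$. Also, our quantitative lower bound concerns divisions in which one subregion contains a square centered at the origin, so it leaves room for gains from adaptive division. Both points are natural subjects for further work.
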